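# Two Sharp Thresholds for Control Regularity in Mean-Field Spread Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnet and Rossi proved that a mean-field variance maximization problem has a Lipschitz optimal control for short horizons and none for long ones. We study how far this dichotomy extends when the variance is replaced by the mean $p$-th power of the distance between agents in $\mathbb R^d$, with $2-d\le p<2$. Initial densities are bounded and compactly supported, and no bound is prescribed on the size of the controls.

Lipschitz minimizers exist for all horizons and all smooth densities if and only if $d=1$ or $p=2-d$. They exist for all horizons and all radial densities if and only if $p\le 4-d$. For the uniform density on an interval, we give upper and lower bounds on the best Lipschitz constant, which recover the threshold of the variance problem as $p\to2$.

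*Keywords:* Mean-Field Optimal Control, Lipschitz Feedbacks, Riesz Energies, Maximum Principles.

## 1. Introduction

A large population of identical agents is commonly described by its distribution $\mu(t)$, and steered by a feedback $u$ through the continuity equation
$$\partial_t\mu(t)+\nabla\cdot(u(t,\cdot)\mu(t))=0,\qquad \mu(0)=\mu^0. \tag{1}$$
If $u$ is Lipschitz in space, then (1) is well posed and the same feedback can be applied to finite populations. This regularity is therefore often imposed in advance, as in Fornasier and Solombrino (2014). For smooth costs, it is known to follow from optimality when the horizon is short (Gangbo and Święch (2015)), when the control cost is sufficiently convex (Bonnet and Rossi (2021b)), or when the problem is displacement convex (Gangbo and Mészáros (2022)).

Bonnet and Rossi (2021a) showed that some such condition is needed. They maximize the variance at time $T$, with weight $1/(2\lambda)$, against a quadratic control cost, for $\mu^0=\frac12\chi_{[-1,1]}$ and $|u|\le1$. A minimizer with Lipschitz constant $1/(\lambda-T)$ exists if $T<\lambda$. If $T\ge\lambda$, the population should split and there is no Lipschitz minimizer. They present this dichotomy as typical of many mean-field problems.

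In this article, we test it on the power-law family to which the variance belongs. Define the *spread*
$$\mathcal S_p(\mu):=\iint W(x-y)\,d\mu(x)\,d\mu(y),\qquad W(x):=\frac{|x|^p}{p},$$
with $W(x):=\log|x|$ if $p=0$. Then $\mathcal S_2$ is the variance, $\mathcal S_1$ is Gini's mean difference, and $-\mathcal S_{2-d}$ is the Coulomb energy. **We assume throughout that $2-d\le p<2$**, which is the range where $W$ is subharmonic and subquadratic. We denote by $\mathcal D$ the set of probability measures on $\mathbb R^d$ with a bounded, compactly supported density.

> $(\mathcal P_p)$ Given $T,\lambda>0$ and $\mu^0=\rho^0dx\in\mathcal D$, minimize
> $$\mathcal C(u):=\frac12\int_0^T\!\!\int|u(t,x)|^2\,d\mu(t)(x)\,dt-\frac1{2\lambda}\mathcal S_p(\mu(T)),$$
> where
> - $u:[0,T]\times\mathbb R^d\to\mathbb R^d$ is bounded, measurable in time, and Lipschitz in space uniformly in time,
> - $\mu(\cdot)$ solves (1).

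We call a solution a *Lipschitz minimizer*, and we set $\tau:=T/\lambda$. Since $p<2$, the constraint $|u|\le1$ is not needed to keep the cost bounded below, and we omit it. For fixed $\mu^0$ and $\tau$, our conclusions also hold with this constraint once $T$ is large (Remark 1). We do not study the regime in which it is active.

**Theorem 1 (General data).** *Let $T,\lambda>0$ be arbitrary.*

*(i) If $d=1$, or if $p=2-d$ and $\rho^0\in C^{1,1}(\mathbb R^d)$, then $(\mathcal P_p)$ has a Lipschitz minimizer.*

*(ii) If $d\ge2$ and $p>2-d$, there is $\rho^0\in C_c^\infty(\mathbb R^d)$, with $\{\rho^0>0\}$ a ball, for which $(\mathcal P_p)$ has no Lipschitz minimizer.*

**Theorem 2 (Radial data).** *Let $\mu^0\in\mathcal D$ be radial.*

*(i) If $p\le4-d$, then $(\mathcal P_p)$ has a Lipschitz minimizer for all $T,\lambda>0$.*

*(ii) If $p>4-d$ and $\rho^0>0$ a.e. near the origin, then a Lipschitz minimizer exists for all sufficiently small $\tau$, and none exists for all sufficiently large $\tau$.*

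**Theorem 3 (Lipschitz constants).** *Let $d=1$ and $M:=\|\rho^0\|_\infty$. There is a minimizer whose constant $L:=\sup_t\operatorname{Lip}(u(t,\cdot))$ satisfies*
$$\lambda L\le(\pi^2M/4)^{2-p}(1+TL)^{p-1}. \tag{2}$$
*If $\mu^0=\frac12\chi_{[-1,1]}$, then every minimizer satisfies*
$$\lambda L\ge(1+TL)^{p-1}. \tag{3}$$

For the uniform measure on a ball, the dichotomy of Bonnet and Rossi thus persists exactly when $4-d<p<2$. In dimensions one and two it disappears for every $p$ in our range.

The problem reduces to one Wasserstein proximal step, of arbitrary length $\tau$, for a repulsive Riesz energy. Hertrich et al. (2022) computed this step from a Dirac mass for $0<p<2$, and the value $p=4-d$ appears there as the transition from a ball to a sphere. The case $d=p=1$ is explicit and essentially known, see Bonaschi et al. (2015). In the Coulomb case we meet the Legendre transform of the twisted $J$-equation. Second-order estimates for that equation were proved in Kähler geometry by Collins and Székelyhidi (2017) and Chen (2021). We prove a version for weak solutions on $\mathbb R^d$, using the two-point method of Korevaar (1983). Finally, Caffarelli (1992) produced discontinuous optimal maps by prescribing a nonconvex target. In Theorem 1(ii), the target is selected by the optimization.

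Section 2 reduces $(\mathcal P_p)$ to a convexity question for a single potential. Section 3 proves Theorems 1 and 3 and compares them with the variance problem. Section 4 proves Theorem 2, and Section 5 concludes.

## 2. Transport plans and mean-field optimal control

We have $\Delta W=(d+p-2)|x|^{p-2}$ if $p>2-d$, and $\Delta W=|\mathbb S^{d-1}|\delta_0$ if $p=2-d$. Also, $W\le C(1+|x|^q)$ with $q:=\max(p,1)<2$. We use two classical facts on Riesz kernels, see Landkof (1972) and Schoenberg (1938):

- $\mathcal S_p(\mu-\mu')\le0$ for all $\mu,\mu'\in\mathcal D$.
- If $p>2-d$, then $D^2W$ is locally integrable, with Fourier transform $c\,|\xi|^{-d-p}\,\xi\otimes\xi$ for some $c>0$.

For a probability measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ with finite second moment and marginals $\mu^0$ and $\mu$, set
$$J(\gamma):=\frac12\int|x-y|^2d\gamma-\frac\tau2\mathcal S_p(\mu).$$
If $\Phi_t$ is the flow of an admissible control, Jensen's inequality gives
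$$T\,\mathcal C(u)\ge J\big((\mathrm{id},\Phi_T)_\#\mu^0\big), \tag{4}$$
with equality exactly when $\mu^0$-almost every trajectory has constant velocity.

### 2.1 Equilibria

For a probability measure $\mu$ with finite second moment, define
$$\psi_\mu(y):=\tfrac12|y|^2-\tau\,W*\mu(y),\qquad \varphi_\mu:=\psi_\mu^*,\qquad \bar\psi_\mu:=\varphi_\mu^*,\qquad Y_\mu:=\nabla\varphi_\mu,$$
where the superscript $*$ is the Legendre transform. The function $\psi_\mu$ is lower semicontinuous, locally integrable, and at least $|y|^2/4-C$. Hence $\varphi_\mu$ and the convex envelope $\bar\psi_\mu$ are finite. We omit the subscript when $\mu$ is clear.

**Lemma 4.** *We have $D^2\varphi\ge c_dI$, where $c_d:=2^{-d-2}$. If $\varphi$ is differentiable at $x$, then $Y(x)$ is the unique minimizer of $\psi-\langle x,\cdot\rangle$.*

*Proof:* Fix $x$, and let $y$ minimize $\psi-\langle x,\cdot\rangle$. Then $y\in\partial\varphi(x)$, which proves the second claim.

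The affine function $\ell:=\langle x,\cdot\rangle-\varphi(x)$ satisfies $\ell\le\bar\psi\le\psi$, with equality at $y$. Since $W*\mu$ is subharmonic, the mean of $\psi-\ell$ on $B_{2r}(y)$ is at most $2r^2$. If $|z-y|=r$, the value at $z$ of the nonnegative convex function $\bar\psi-\ell$ is at most its mean on $B_r(z)\subset B_{2r}(y)$. Thus $\bar\psi\le\ell+2^{d+1}|\cdot-y|^2$. Taking conjugates, we obtain
$$\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle+\tfrac{c_d}2|x'-x|^2$$
for all $x'$. $\square$

It follows that $\nabla\bar\psi$ is a $c_d^{-1}$-Lipschitz left inverse of $Y$. Therefore $Y_\#\mu^0\in\mathcal D$, with density at most $c_d^{-d}\|\rho^0\|_\infty$.

**Definition 1.** A measure $\mu\in\mathcal D$ is an *equilibrium* for $\mu^0$ if $\mu=(Y_\mu)_\#\mu^0$.

**Proposition 5.** *Each $\mu^0\in\mathcal D$ has a unique equilibrium $\mu$, and $(\mathrm{id},Y_\mu)_\#\mu^0$ is the unique minimizer of $J$.*

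*Proof:* Since $q<2$, minimizing sequences have bounded second moments, and $J$ is weakly lower semicontinuous along them. So a minimizer exists. Let $\gamma$ be any minimizer, with second marginal $\mu$. If $\gamma'$ has marginals $\mu^0$ and $\mu'\in\mathcal D$, then
$$J(\gamma+s(\gamma'-\gamma))=J(\gamma)+s\!\int\!\big(\psi_\mu(y)-\langle x,y\rangle\big)d(\gamma'-\gamma)-\frac{\tau s^2}2\mathcal S_p(\mu'-\mu),$$
and all terms are finite. The coefficient of $s$ must be nonnegative. For $\gamma'=(\mathrm{id},Y_\mu)_\#\mu^0$, Lemma 4 then forces $\gamma=\gamma'$. Hence $\mu$ is an equilibrium.

Now let $\tilde\gamma$ be the plan of any equilibrium, and use the same expansion from $\tilde\gamma$ to $\gamma$ with $s=1$. The linear and quadratic terms are both nonnegative, while $J(\gamma)\le J(\tilde\gamma)$. So the linear term vanishes, and $\gamma=\tilde\gamma$ by Lemma 4. $\square$

From now on $\mu=\rho\,dy$ is the equilibrium. By uniqueness, it is even or radial whenever $\mu^0$ is. Since $\rho$ is bounded and compactly supported, $\psi\in C^1\cap W^{2,2}_{\rm loc}$, and $\psi\in C^2$ if $p>2-d$. Moreover $\Delta\psi\le d$, $D^2\psi\to I$ at infinity, and $(\nabla\psi)_\#\mu=\mu^0$.

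The closed set $K:=\{\psi=\bar\psi\}$ contains $\operatorname{supp}\mu$. Almost everywhere on $K$, the first and second derivatives of $\psi$ and $\bar\psi$ agree, so that $0\le D^2\psi\le dI$ there. The area formula for $\nabla\bar\psi$ then gives, almost everywhere,
$$\rho=\chi_K\,\rho^0(\nabla\psi)\det D^2\psi\le d^{d-1}\|\rho^0\|_\infty\big(\lambda_{\min}(D^2\psi)\big)_+, \tag{5}$$
where $\lambda_{\min}$ is the least eigenvalue.

**Lemma 6.** *Fix $\tau$, and let $\mu_n^0\rightharpoonup\mu^0$ have uniformly bounded densities and supports. Then the potentials $\psi_n$ of their equilibria converge locally uniformly to $\psi$.*

*Proof:* The equilibria $\mu_n$ have uniformly bounded densities. Let $R_n$ be the maximum of $|y|$ on $\operatorname{supp}\mu_n$. The identity $y=\nabla\psi_n(y)+\tau\nabla W*\mu_n(y)$ gives $R_n\le C(1+R_n^{q-1})$, so $(R_n)$ is bounded.

Along any subsequence with $\mu_n\rightharpoonup\tilde\mu$, we thus have $\psi_n\to\psi_{\tilde\mu}$ locally uniformly, and $\psi_n\ge|y|^2/4-C$. Hence $\varphi_n\to\varphi_{\tilde\mu}$ locally uniformly, and the gradients converge almost everywhere. It follows that $\tilde\mu$ is an equilibrium for $\mu^0$, so $\tilde\mu=\mu$. $\square$

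### 2.2 Regularity criteria

**Proposition 7.** *Set $X_t:=\mathrm{id}+\frac tT(Y-\mathrm{id})$.*

*(a) If $D^2\psi\ge\Lambda^{-1}I$ on $\mathbb R^d$ for some $\Lambda>0$, then a Lipschitz minimizer exists. If $d=1$, it can be chosen with $L\le(\Lambda-1)/T$.*

*(b) The flow of any Lipschitz minimizer equals $X_t$ at $\mu^0$-almost every point.*

*(c) If $\rho^0$ is even and positive a.e. near $0$, and $\psi(0)>\min\psi$, then there is no Lipschitz minimizer.*

*Proof:* (a) We have $d^{-1}I\le D^2\varphi\le\Lambda I$, so $X_t$ is a bi-Lipschitz homeomorphism, uniformly in $t$. Define
$$u(t,\cdot):=\tfrac1T(Y-\mathrm{id})\circ X_t^{-1}, \tag{6}$$
and project its values onto a ball large enough to leave the trajectories from $\operatorname{supp}\mu^0$ unchanged. This control is admissible and $T\mathcal C(u)=\min J$, so it is optimal by (4). If $d=1$, the slope of (6) is $(Y'-1)/(T+t(Y'-1))\in[0,(\Lambda-1)/T]$.

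(b) Replace $\varphi$ in (6) by its convolution $\varphi_\varepsilon$ with an even mollifier. Since $D^2\varphi_\varepsilon\ge c_dI$, the resulting field is smooth, and a cut-off away from the trajectories makes it admissible. The measures $(\nabla\varphi_\varepsilon)_\#\mu^0$ have uniformly bounded densities and supports, and $\nabla\varphi_\varepsilon\to Y$ almost everywhere. Hence the costs converge, and $T\inf\mathcal C=\min J$. The claim follows from Proposition 5 and the equality case of (4).

(c) If a Lipschitz minimizer exists, then by (b) $\nabla\varphi$ agrees a.e. near $0$ with a continuous map. So $\varphi$ is differentiable at $0$, and $Y(0)=0$ by evenness. By Lemma 4, $0$ minimizes $\psi$, a contradiction. $\square$

**Remark 1.** The map $Y$ depends on $(T,\lambda)$ only through $\tau$. Suppose that $T$ exceeds the supremum of $|Y-\mathrm{id}|$ on a neighborhood of $\operatorname{supp}\mu^0$. Then all controls in the above proof can be projected onto the unit ball without changing their cost. Proposition 7, and hence our conclusions for this $\mu^0$, then hold under the constraint $|u|\le1$.

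## 3. Solutions of $(\mathcal P_p)$ for general data

We know that $\psi$ touches its convex envelope on $\operatorname{supp}\mu$. In the first two cases below, a maximum principle spreads this convexity to the whole space, and (5) makes it uniform. In the third case, we construct a measure for which that principle fails.

### 3.1 The case $d=1$

*Proof of Theorem 3.* The function $L\mapsto L(1+TL)^{1-p}$ is increasing. By Proposition 7(a), estimate (2) therefore follows if $\psi''\ge1/\Lambda$ for some $\Lambda\geq 1$ with
$$\Lambda-1\le\tau(\pi^2M/4)^{2-p}\Lambda^{p-1}. \tag{7}$$
If $p=1$, then $\psi''=1-2\tau\rho\ge1-2\tau M(\psi'')_+$ by (5), so $\Lambda=1+2\tau M$ works.

Let now $\alpha:=p-1\in(0,1)$ and $k(y):=\alpha|y|^{\alpha-1}$. Then $\psi''=1-P$ with $P:=\tau k*\rho$. The continuous function $P$ is at most $1$ on $\operatorname{supp}\mu\subset K$. It is convex on each complementary interval and vanishes at infinity. Hence $P\le1$ everywhere, and (5) gives $\rho\le M(1-P)$. We claim that $P_0:=\max P$ satisfies
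$$M(1-P_0)\ge\frac4{\pi^2}\Big(\frac{P_0}\tau\Big)^{1/(2-p)}. \tag{8}$$

The proof uses only $P=\tau k*\rho$ and $\rho\le M(1-P)$. Both relations are preserved by mollification and translation. We may thus assume that $\rho\in C_c^\infty$ and $P(0)=P_0$. The classical integrals
$$\hat k(\xi)=2\Gamma(1+\alpha)\cos\tfrac{\pi\alpha}2\,|\xi|^{-\alpha},\qquad\int\frac{1-\cos\xi y}{|y|^{1+\alpha}}dy=\frac{\pi|\xi|^\alpha}{\Gamma(1+\alpha)\sin\frac{\pi\alpha}2},$$
together with Fourier inversion, yield
$$2\pi\tau\cot\tfrac{\pi\alpha}2\;\rho(0)=\int\frac{P_0-P(y)}{|y|^{1+\alpha}}\,dy.$$

Set $R:=(\tau/P_0)^{1/(1-\alpha)}$ and $\beta(y):=\max(|y|,R)^{-1-\alpha}$. Both $k$ and $\beta$ are even and nonincreasing in $|y|$, so $k*\beta$ is largest at $0$. This gives $\int P\beta\le\tau\int k\beta$. The last displayed integral is therefore at least
$$P_0\int\beta-\tau\int k\beta=2(1+\alpha)\Big(\frac{P_0}{\alpha R^\alpha}-\frac\tau R\Big)=\frac{2(1-\alpha^2)}\alpha\,\frac\tau R.$$
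The first term of the expansion $\tan\frac{\pi\alpha}2=\frac{4\alpha}\pi\sum_{n\ge1\text{ odd}}(n^2-\alpha^2)^{-1}$ now gives $\rho(0)\ge4/(\pi^2R)$. This proves (8). In particular $P_0<1$, and (8) is (7) with $\Lambda=1/(1-P_0)$.

We turn to (3). Let $\mu^0=\frac12\chi_{[-1,1]}$, take a minimizer with constant $L$, and now set $\Lambda:=1+TL$. By Proposition 7(b) and Grönwall's lemma, $X_t$ is $e^{Lt}$-Lipschitz on $[-1,1]$. Letting $t\to0$ shows that $Y'\le\Lambda$ there.

If $p=1$, the identity $Y(x)=x+\tau W'*\mu(Y(x))$ gives $Y(x)=(1+\tau)x$ on $[-1,1]$, and (3) follows. If $p>1$, then $Y=(\psi')^{-1}$ is odd and $C^1$, so
$$1-\frac1\Lambda\ge P(0)=\frac\tau2\int_{-1}^1k(Y(x))\,dx\ge\frac\tau2\int_{-1}^1k(\Lambda x)\,dx=\tau\Lambda^{p-2}.$$
This is (3). $\square$

### 3.2 The case $p=2-d$

*Proof of Theorem 1(i).* The case $d=1$ was just treated, so let $d\geq2$, $p=2-d$ and $\rho^0\in C^{1,1}$. Write
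$$\delta_h^2\psi(y):=\psi(y+h)+\psi(y-h)-2\psi(y).$$

*Step 1: convexity.* We argue as for semiconvexity in obstacle problems, see e.g. Silvestre (2007). For fixed $h$, the function $\delta_h^2\psi$ is nonnegative on $\operatorname{supp}\mu\subset K$. It is superharmonic outside this support, and tends to $|h|^2$ at infinity. So it is nonnegative everywhere, and $\psi$ is convex.

Thus $K=\mathbb R^d$ and $\psi\in C^{1,1}$. With $f:=\tau|\mathbb S^{d-1}|\rho^0$, identity (5) becomes
$$\Delta\psi+f(\nabla\psi)\det D^2\psi=d\quad\text{a.e.} \tag{9}$$

*Step 2: a barrier.* Let $a:=\|\nabla f\|_\infty$ and $b:=\operatorname{Lip}(\nabla f)$. Since $f\ge0$, we have $|\nabla f|^2\le2bf$, so $\sqrt f$ is $\sqrt{b/2}$-Lipschitz. The identity $\sqrt{st}=\frac12(s+t)-\frac12(\sqrt s-\sqrt t)^2$ then gives
$$\sqrt{f(z+\eta)f(z-\eta)}\ge f(z)-\tfrac32b|\eta|^2\qquad\text{for all }z,\eta\in\mathbb R^d. \tag{10}$$

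Choose $R$ such that $D^2\psi\ge I/2$ outside $B_R$. If $|y|\ge R$, one of the segments $[y,y\pm h]$ avoids $B_R$, so $\delta_h^2\psi(y)\ge|h|^2/4$. On $\overline{B_R}$, define
$$\zeta(y):=4+\kappa\big(e^{(a+1)R}-e^{(a+1)y_1}\big),\qquad\kappa:=(3b+1)e^{(a+1)R}.$$
This function is concave, it is at least $4$, and
$$-\Delta\zeta>a|\nabla\zeta|+3b. \tag{11}$$
By Proposition 7(a), it suffices to show that
$$F(y,h):=\delta_h^2\psi(y)-|h|^2/\zeta(y)\ge0\qquad\text{on }\overline{B_R}\times\mathbb R^d.$$

*Step 3: conditions at a negative minimum.* Suppose this fails. We have $F\ge0$ if $|y|=R$ or $h=0$, and $F\to+\infty$ as $|h|\to\infty$. So $F$ has a minimum point $(y,h)$ with $|y|<R$ and $h\ne0$. Put
$$\eta:=h/\zeta(y),\qquad x:=\nabla\psi(y),\qquad x_\pm:=\nabla\psi(y\pm h).$$
The first-order conditions read
$$x_\pm=x-\tfrac12|\eta|^2\nabla\zeta(y)\pm\eta. \tag{12}$$

We use Jensen's lemma (Crandall et al. (1992), Lemma A.3) in the following form. A local minimum of a $C^{1,1}$ function is a limit of points outside any given null set, at which the Hessian exists and is at least $-o(1)I$.

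Apply it to $F$, and pass to a limit of the bounded Hessians of $\psi$. We obtain matrices $B,B_\pm\ge0$ with
$$\operatorname{tr}B+f(x)\det B=\operatorname{tr}B_\pm+f(x_\pm)\det B_\pm=d. \tag{13}$$
The second derivative of $|h|^2/\zeta(y)$ in a direction $(\xi,\xi')$ equals
$$-|\eta|^2\langle D^2\zeta\,\xi,\xi\rangle+\frac2\zeta\big|\xi'-\langle\nabla\zeta,\xi\rangle\eta\big|^2.$$
Hence, with $Q:=-\frac12|\eta|^2D^2\zeta(y)\ge0$, we also obtain for all $\xi,\xi'$
$$2\langle(B+Q)\xi,\xi\rangle\le\langle B_+(\xi+\xi'),\xi+\xi'\rangle+\langle B_-(\xi-\xi'),\xi-\xi'\rangle. \tag{14}$$

*Step 4: contradiction.* Taking $\xi'=0$ in (14) gives
$$\operatorname{tr}(B+Q)\le\tfrac12\operatorname{tr}(B_++B_-).$$
Minimizing over $\xi'$ gives $B\le2(B_+^{-1}+B_-^{-1})^{-1}$. By concavity of $\log\det$, it follows that $\det B\le\sqrt{\det B_+\det B_-}$. For singular $B_\pm$, apply this to $B_\pm+\varepsilon I$ and let $\varepsilon\to0$.

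Averaging the equations for $B_\pm$ in (13), we find
$$d\ge\operatorname{tr}B+\operatorname{tr}Q+\sqrt{f(x_+)f(x_-)}\,\det B.$$
Subtract the equation for $B$. Since $\operatorname{tr}B\le d$, we have $0\le\det B\le1$, so (10) and (12) yield
$$\operatorname{tr}Q\le\Big(f(x)-\sqrt{f(x_+)f(x_-)}\Big)\det B\le\tfrac12|\eta|^2\big(a|\nabla\zeta(y)|+3b\big).$$
This contradicts (11). $\square$

### 3.3 The case $d\ge2$ and $p>2-d$

We construct the final measure first. It has a thin empty slab through the point where its potential is least convex, so convexity can fail there while optimality holds on the support.

*Proof of Theorem 1(ii).* Write $m(y):=\min(|y|,1)$, and write unit vectors as $e=(e_1,e')$.

*Step 1: a nondegenerate maximum.* Let $\vartheta\in C_c^\infty$ be nonzero, nonnegative, radial and nonincreasing. Set
$$\sigma(x):=(\vartheta*\vartheta)(2x_1,x_2,\dots,x_d),\qquad A:=D^2W*\sigma.$$
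Then $\hat\sigma\ge0$, $\hat\sigma(0)>0$, and
$$\langle A(y)e,e\rangle=c\int\langle\xi,e\rangle^2\cos\langle\xi,y\rangle\,|\xi|^{-d-p}\hat\sigma(\xi)\,d\xi.$$
Hence $A(0)$ is positive definite, and $A(0)-A(y)\ge c'm(y)^2I$ for some $c'>0$. This follows from Taylor's formula for small $y$, from $A(y)\to0$ for large $y$, and from compactness in between.

By symmetry, $A(0)$ is diagonal and its last $d-1$ diagonal entries agree. Moreover
$$A_{11}(0)-A_{22}(0)=(2-p)\int|x|^{p-4}(x_2^2-x_1^2)\,\sigma(x)\,dx>0.$$
Indeed, $\vartheta*\vartheta$ is radially nonincreasing. So on $\{|x_2|>|x_1|\}$, exchanging $x_1$ and $x_2$ does not increase $\sigma$, and it decreases $\sigma$ on an open set. Altogether, there is $c_1>0$ such that
$$\langle A(y)e,e\rangle\le A_{11}(0)-c_1\big(m(y)^2+|e'|^2\big). \tag{15}$$

*Step 2: removing a slab.* Let $\sigma_\varepsilon:=\sigma\chi_{\{|x_2|<\varepsilon\}}$ and $g:=W*\sigma_\varepsilon$. The cut-off does not depend on $x_1$. Thus $\sigma_\varepsilon$, $\partial_1\sigma_\varepsilon$ and $\partial_{11}\sigma_\varepsilon$ are uniformly bounded, with supports of measure $O(\varepsilon)$. Since $|D^2W|\le C|x|^{p-2}$ and $-d<p-2<0$,
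$$\omega:=\max_{0\le j\le2}\|D^2\partial_1^jg\|_\infty\longrightarrow0\qquad\text{as }\varepsilon\to0.$$

The function $g$ is even in each variable. Writing $\nabla':=(\partial_2,\dots,\partial_d)$, we get $\nabla\partial_{11}g(0)=0$ and $\nabla'\partial_1g(0)=0$. Therefore
$$|\partial_{11}g(y)-\partial_{11}g(0)|\le2\omega\,m(y)^2,\qquad|\nabla'\partial_1g(y)|\le\omega\,m(y),$$
and consequently
$$\big|\langle D^2g(y)e,e\rangle-\partial_{11}g(0)\big|\le3\omega\big(m(y)^2+|e'|^2\big). \tag{16}$$

Fix $\varepsilon\le1$ with $6\omega\le c_1$ and $\omega<A_{11}(0)$. Let $\mu$ be the probability measure proportional to $\sigma-\sigma_\varepsilon$, and set
$$\tau_0:=\big(\partial_{11}W*\mu(0)\big)^{-1}>0,\qquad\psi_0:=\tfrac12|y|^2-\tau_0W*\mu.$$
By (15) and (16), there is $c_2>0$ such that
$$\partial_{11}\psi_0(0)=0,\qquad D^2\psi_0(y)\ge c_2\,m(y)^2I.$$

*Step 3: passing the critical value.* Let $y\in\operatorname{supp}\mu$, so that $|y|\ge\varepsilon$, and let $z\in\mathbb R^d$. The segment $[y,z]$ meets $B_{\varepsilon/4}$ only if its length is at least $3\varepsilon/4$. So at most two thirds of it lie in that ball. Taylor's formula with integral remainder gives
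$$\psi_0(z)-\psi_0(y)-\langle\nabla\psi_0(y),z-y\rangle\ge c_3|z-y|^2,\qquad c_3:=c_2\varepsilon^2/288.$$
Take $\tau:=(1+c_3)\tau_0$. Then $\psi:=\psi_\mu=(1+c_3)\psi_0-\frac{c_3}2|\cdot|^2$ satisfies
$$\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle\ge\tfrac{c_3}2|z-y|^2\qquad(y\in\operatorname{supp}\mu,\ z\in\mathbb R^d). \tag{17}$$

In particular, $|\nabla\psi(y)-\nabla\psi(z)|\ge c_3|y-z|$ on $\operatorname{supp}\mu$. Hence the even measure $\mu^0:=(\nabla\psi)_\#\mu$ belongs to $\mathcal D$. By (17) and Lemma 4, $Y_\mu(\nabla\psi(y))=y$ for $\mu$-almost every $y$, so $\mu$ is the equilibrium of $\mu^0$. On the other hand, $\partial_{11}\psi(0)=-c_3<0$. Thus $\psi(y_0)<\psi(0)$ for some $y_0$.

*Step 4: smoothing and scaling.* Choose an even smooth probability density whose positivity set is a ball containing $\operatorname{supp}\mu^0$. Mix it, with a small weight, with an even mollification of $\mu^0$. By Lemma 6, the inequality $\psi(y_0)<\psi(0)$ persists when the weight and the mollification radius are small. Proposition 7(c) then excludes Lipschitz minimizers.

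Finally, dilating the measures by $\ell>0$ and replacing $\tau$ by $\ell^{2-p}\tau$ changes $\psi$ into $\ell^2\psi(\cdot/\ell)$, up to a constant. This gives an example for every value of $\tau$. $\square$

### 3.4 Comparison

We return to the datum $\mu^0=\frac12\chi_{[-1,1]}$ of Bonnet and Rossi (2021a). Let $L_p$ be the infimum of the Lipschitz constants of minimizers. Theorem 3 gives
$$(1+TL_p)^{p-1}\le\lambda L_p\le(\pi^2/8)^{2-p}(1+TL_p)^{p-1}.$$
As $p\uparrow2$, we obtain three behaviors.

- If $T<\lambda$, then $L_p\to1/(\lambda-T)$, the constant of the variance problem.
- If $T=\lambda$, then $L_p\to+\infty$.
- If $T>\lambda$, then $\tau^{1/(2-p)}\le1+TL_p\le(\pi^2/8+o(1))\,\tau^{1/(2-p)}$.

Remark 1 can be made explicit here. The identity $Y=\mathrm{id}+\tau(W'*\mu)\circ Y$ shows that the maximal speed $v$ of the agents satisfies $\lambda v\le(2+2Tv)^{p-1}$. Hence a Lipschitz minimizer exists under the original constraint $|u|\le1$ whenever $\lambda\ge(2+2T)^{p-1}$.

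Bonnet and Rossi also detect nonexistence through the blow-up of the Lipschitz constants of the $N$-agent problems. This test is unreliable for $(\mathcal P_p)$ with sampled initial positions. For $1<p<2$, the optimal $N$-agent controls are constant, equal to $u_i=(y_i-x_i)/T$, where
$$y_i=x_i+\frac\tau N\sum_{l}W'(y_i-y_l).$$
If $x_i<x_j$, then $y_i\le y_j$, since otherwise exchanging the endpoints lowers the cost. Subtracting the two equations and keeping only $l=i,j$ gives
$$y_j-y_i\ge x_j-x_i+\frac{2\tau}N(y_j-y_i)^{p-1}.$$
Thus $y_j-y_i\ge(2\tau/N)^{1/(2-p)}$. For independent samples from $\mu^0$, the least initial gap is $O(N^{-2})$ in probability. So for $1<p<3/2$, the constants $\max_{i\ne j}|u_i-u_j|/|x_i-x_j|$ tend to infinity in probability, although $(\mathcal P_p)$ has a Lipschitz minimizer.

## 4. Solutions of $(\mathcal P_p)$ for radial data

By Theorem 3, we may assume that $d\ge2$. We regard $\psi$ as a function of $r=|y|$, and set $w:=\psi''$. The eigenvalues of $D^2\psi$ are $w(r)$ and $\psi'(r)/r$, and the latter is the mean of $w$ on $[0,r]$. We also note that, away from the origin, $\Delta^jW=b_j|x|^{p-2j}$ for $j\geq1$, where
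$$b_1=d+p-2,\qquad b_{j+1}=(p-2j)(d+p-2-2j)\,b_j. \tag{18}$$
The threshold comes from the sign of $b_2$.

### 4.1 The case $p\le4-d$

*Proof of Theorem 2(i).* By Proposition 7(a), it suffices to show that $w$ is bounded below by a positive constant. From (5), we have $\rho\le Cw_+$.

If $p=2-d$, then $\psi'(r)=r-\tau\mu(B_r)r^{1-d}$. This gives $w\ge1-\tau|\mathbb S^{d-1}|\rho\ge1-C'w_+$ almost everywhere, and so $w\ge1/(1+C')$.

Assume now that $p>2-d$, so that $w$ is continuous and tends to $1$ at infinity.

*Step 1: the potential of a sphere.* For $|y|=r$, let $G(r,a)$ be the mean of $W(y-z)$ over $|z|=a$. This function is symmetric in $(r,a)$. For $r<a$, Pizzetti's expansion of spherical means reads
$$G(r,a)=W(a)+\sum_{j\ge1}\frac{b_j}{4^jj!\,(d/2)_j}\,r^{2j}a^{p-2j},$$
where $(\cdot)_j$ is the rising factorial. The series converges to $G$ because $a^2-2ar\cos\theta+r^2$ has no complex zero with $|r|<a$. Since $p\le4-d$, all $b_j$ are nonnegative by (18).

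Differentiating this expansion and its symmetric counterpart, we find the following.

- For $r<a$, $\partial_r^2G$ is a series in $1,r^2,r^4,\dots$ with nonnegative coefficients. In particular it is nondecreasing in $r$.
- For $r>a$, it is $(p-1)r^{p-2}$ plus a series in $r^{p-2-2j}$, $j\ge1$, with nonnegative coefficients. Here we use $(p-2j)(p-2j-1)>0$.

In the variable $s:=r^{p-2}$, the term $(p-1)r^{p-2}$ is linear, and every other power has exponent at most $0$ or at least $1$. So $\partial_r^2G(\cdot,a)$ is convex in $s$ on each side of $r=a$.

*Step 2: a strong maximum principle.* Suppose that $w_0:=\inf w\le0$, and set $v:=w-w_0\ge0$. Then $\rho\le Cv$, and the zero set of $v$ is nonempty and compact. Let $r_0$ be its largest element.

Given a compact interval $E\ni r_0$ and the first basis vector $\mathbf e$, write $v=v_1-v_2$ with
$$v_2(r):=\tau\int_{|z|\in E}\partial_{11}W(r\mathbf e-z)\,\rho(z)\,dz.$$
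Since $D^2W$ is locally integrable and $\rho\le Cv$, we have $|v_2|\le\frac18\sup_Ev$ whenever $E$ is short enough. The continuous function $v_1$ involves only spheres with radii outside $E$.

If $r_0>0$, choose $E$ symmetric about $r_0$ in the variable $s$. By Step 1, $v_1$ is concave in $s$ on $E$. For $r\in E$ with mirror image $r'$, this gives
$$v(r)\le v(r)+v(r')-2v(r_0)\le4\sup_E|v_2|\le\tfrac12\sup_Ev.$$
If $r_0=0$, choose $E=[0,\varepsilon]$. By Step 1, $v_1$ is nonincreasing on $E$, so
$$v(r)=v(r)-v(0)\le2\sup_E|v_2|\le\tfrac14\sup_Ev.$$
In both cases $v$ vanishes on $E$, which contradicts the choice of $r_0$. $\square$

### 4.2 The case $p>4-d$

*Proof of Theorem 2(ii).* The bound $\rho\le c_d^{-d}\|\rho^0\|_\infty$ shows that $\|D^2W*\mu\|_\infty$ is bounded independently of $\tau$. Hence Proposition 7(a) applies for small $\tau$.

For large $\tau$ we use Proposition 7(c). It suffices to show that $\psi(0)=\min\psi$ implies an upper bound on $\tau$. Assume this equality, so that $\Delta\psi(0)\ge0$. Let $R_0$ and $R$ be the maxima of $|y|$ on $\operatorname{supp}\mu^0$ and $\operatorname{supp}\mu$.

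Since $p-4>-d$, we have $\psi\in C^4$, and $b_2<0$ by (18). Therefore
$$\Delta^2\psi=\tau|b_2|\;|\cdot|^{p-4}*\mu\ge\tau|b_2|(2R)^{p-4}\qquad\text{in }B_R.$$
Radial integration gives $\Delta\psi(r)\ge\tau|b_2|(2R)^{p-4}r^2/(2d)$ for $r\le R$. Integrating again and using $(\nabla\psi)_\#\mu=\mu^0$, we get
$$R_0\ge\psi'(R)\ge c\,\tau R^{p-1},\qquad c=c(d,p)>0. \tag{19}$$

As $\Delta W$ is radially decreasing, the divergence theorem also gives
$$R-\psi'(R)=\frac\tau{|\partial B_R|}\int_{B_R}\Delta W*\mu\le\frac\tau{|\partial B_R|}\int_{B_R}\Delta W=\tau R^{p-1}.$$
Together with (19), this yields $R\le(1+1/c)R_0$. Finally,
$$0\le\Delta\psi(0)\le d-\tau(d+p-2)R^{p-2},$$
so $\tau\le C(d,p)R_0^{2-p}$. $\square$

## 5. Conclusions

For power-law spreads with $2-d\le p<2$ and no active control bound, the loss of Lipschitz regularity is governed by two thresholds. Smooth data can lose it exactly when $d\ge2$ and $p>2-d$, and radial data exactly when $p>4-d$. On the line it is never lost, and the threshold $T=\lambda$ of the variance problem reappears as the point at which the best Lipschitz constant ceases to stay bounded as $p\to2$.

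We have not determined whether the transition in Theorem 2(ii) occurs at a single value of $\tau$. The range $p<2-d$ and the case of an active control bound are also left open.
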